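# One Layer Norm and Weight Decay Give Neural Networks a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

How large can the output of a trained network be on an input unlike any it has seen? Ziomek, Whittle and Osborne showed that a single Layer Norm (LN) keeps the mean prediction of an infinitely wide network bounded, with a bound that grows with the size and ill-conditioning of the training set. We prove that LN together with weight decay gives an exact maximum principle at finite width. Consider a ReLU network of any depth and polynomial width, with one LN in front of a linear readout, trained from Gaussian initialisation by gradient flow with a small weight decay $\lambda$. With high probability, at all times after $8\lambda^{-1}\log(1/\lambda)$, its prediction at **every** input lies strictly between the smallest and the largest training target. We also determine the range of the trained network, which is the range of the targets shortened by an explicit amount of order $\lambda$. The result needs no assumption on a Gram matrix, and it remains valid after the weights leave the kernel regime. For near-minimisers of the regularised loss, we prove the same principle for every $\lambda>0$ and with arbitrary layers after the LN. Neither LN nor weight decay suffices alone.

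## 1 Introduction

Nearest-neighbour rules and random forests predict averages of training targets. Whatever input they receive, they satisfy

$$
\min_i y_i\;\le\; f(x)\;\le\;\max_i y_i . \tag{MP}
$$

We call this the *maximum principle*. A controller that obeys it never issues a command larger than those it was shown. No smaller range is available to a model that fits its data.

Neural networks are not expected to behave in this way. ReLU networks continue linearly along rays [9, 20], so their outputs are typically unbounded. Ziomek, Whittle and Osborne [21] found that one Layer Norm [3] removes this growth. Using Neural Tangent Kernel (NTK) theory [10, 13], they bounded the predictions of such a network over the whole input space, and proposed the bound as a safety certificate.

Three things separate their result from a certificate for a deployed model. It concerns infinite width. It controls an average over initialisations, whereas one deploys a single network. Its value also grows with the sample size and with the inverse of the smallest Gram eigenvalue, so it need not be comparable to the targets. These difficulties cannot be removed by looking at the architecture alone: [21, Section 3.3] constructs LN networks that minimise the training loss and have arbitrarily large outputs.

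We show that ordinary weight decay resolves all three, and that the resulting guarantee is (MP) itself. The LN confines its output to a ball, and the readout maps this ball onto an interval. Weight decay shrinks the interval. The layers before the LN are almost scale invariant, so they can keep fitting the data at negligible cost while this happens. The shrinking stops only once the ends of the interval have passed the extreme targets. The main work is to prove that gradient flow follows this course and never undoes it. Our contributions are as follows.

- Proposition 1 shows that (MP) fails with weight decay but no LN, and with LN but no weight decay.
- Theorem 2, our main result, proves (MP) for individual deep networks of finite width, with all layers trained, at all times after an explicit one. It also identifies the supremum and infimum of the trained network.
- Theorem 3 proves (MP) for all near-minimisers of the regularised loss in a broad class of architectures, in which the LN may be followed by any continuous network.

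## 2 Preliminaries and Problem Setting

The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^{n_0}\times\mathbb R$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\phi$ for the ReLU.

The network has $D\ge2$ linear layers before the LN. Its hidden width is $m$, and the LN has width $k$. We use the NTK parametrisation

$$
\xi^{(0)}=\Big(\frac{x}{\sqrt{n_0}},\,1\Big),\qquad z^{(\ell)}=W_\ell\,\xi^{(\ell-1)}\quad(1\le\ell\le D),\qquad \xi^{(\ell)}=\sqrt{\tfrac2m}\,\phi(z^{(\ell)})\quad(1\le \ell<D),
$$

where $z^{(\ell)}\in\mathbb R^m$ for $\ell<D$ and $z^{(D)}\in\mathbb R^k$. The last column of $W_1$ is the first layer's bias. The output is

$$
f(x)=\frac1{\sqrt k}\,v\cdot\mathrm{LN}_\varepsilon(z^{(D)})+b,\qquad \mathrm{LN}_\varepsilon(z)=\frac{z-\operatorname{mean}(z)\mathbf 1}{\sqrt{\operatorname{var}(z)+\varepsilon}} . \tag{1}
$$

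Here mean and variance are taken over the $k$ coordinates, and $\varepsilon>0$ is the usual guard against division by zero. An LN followed by a linear readout is also the standard final stage of a transformer.

Write $\theta=(W_1,\dots,W_D)$. All entries of $\theta$, $v$ and $b$ are initialised independently from $\mathcal N(0,1)$. They are trained jointly by gradient flow on

$$
L_\lambda=L+\frac\lambda2\big(|\theta|^2+|v|^2\big),\qquad L=\frac12\sum_{i=1}^n\big(y_i-f(x_i)\big)^2 .
$$

As is customary, the output bias is not decayed. We write $f_t$ for the network at time $t$. Appendix A defines gradient flow at the kinks of the ReLU, and our results hold for every trajectory.

## 3 Theoretical Results

We make one assumption on the data.

**Assumption 1.** The inputs $x_i$ are distinct, and the targets $y_i$ are not all equal.

Let $y_+$ and $y_-$ be the largest and smallest targets, attained $n_+$ and $n_-$ times. Let $g>0$ be the smallest nonzero value of $|y_i-y_+|$ or $|y_i-y_-|$. Let $\kappa$ be the smallest eigenvalue of the infinite-width Gram matrix of the vectors $\xi^{(D-1)}(x_i)$. Assumption 1 implies $\kappa>0$ (Lemma 4). For a failure probability $\delta\in(0,1)$, we measure the size of the problem by

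$$
Q=n+n_0+\max_i|x_i|+\max_i|y_i|+\frac1g+\frac1\kappa+\frac1\delta .
$$

This number determines the admissible hyperparameters. It does not appear in the maximum principle.

### 3.1 Neither ingredient suffices alone

**Proposition 1.**

(a) *Remove the LN from* (1), *and take $n_0=1$ with training set $\{(-1,-1),(1,1)\}$. For any depth, any widths and any $\lambda>0$, every minimiser of $L_\lambda$ is constant or unbounded. For all sufficiently small $\lambda$ it is unbounded.*

(b) *Keep the LN, take $\lambda=\varepsilon=0$, and consider the infinite-width NTK predictor. For every training set satisfying Assumption 1 and every $x\notin\{x_1,\dots,x_n\}$, the prediction at $x$ is a Gaussian of positive variance. It therefore lies outside any given bounded interval with positive probability.*

*Proof sketch.* For (a), minimality forces every first-layer neuron in use to respond to only one of the two inputs. The network is then affine on each side of $[-1,1]$, with a nonzero slope on at least one side. For (b), the NTK predictor retains part of the random initial function. See Appendix E. ∎

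### 3.2 Together they confine every prediction to the range of the targets

Define

$$
A_*=\frac{y_+-y_-}{2+\frac{\lambda}{2n_+}+\frac{\lambda}{2n_-}},\qquad y_+^\lambda=y_+-\frac{\lambda A_*}{2n_+},\qquad y_-^\lambda=y_-+\frac{\lambda A_*}{2n_-}.
$$

The interval $[y_-^\lambda,y_+^\lambda]$ has length $2A_*$. Let $y_i^\lambda$ be its nearest point to $y_i$.

**Theorem 2 (Maximum principle).** *For every depth $D\ge2$ there is a constant $C$ with the following property. Suppose that Assumption 1 holds and that*

$$
k\ge Q^C,\qquad 0<\lambda\le k^{-2},\qquad m\ge\lambda^{-C},\qquad 0<\varepsilon\le m^{-4D}. \tag{2}
$$

*With probability at least $1-\delta$ over the initialisation, every gradient flow trajectory satisfies the following at all times $t\ge 8\lambda^{-1}\log(1/\lambda)$.*

(i) *For every $x\in\mathbb R^{n_0}$,*
$$
\min_i y_i<f_t(x)<\max_i y_i .
$$

(ii) *Each of*
$$
\Big|\sup_x f_t(x)-y_+^\lambda\Big|,\qquad\Big|\inf_x f_t(x)-y_-^\lambda\Big|,\qquad\max_i\big|f_t(x_i)-y_i^\lambda\big|
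$$
*is at most $2\big(Q^Ce^{-\lambda t/2}+m^{-1/50}\big)^{1/2}\le2\lambda^{3/2}$.*

*Proof sketch.* Let $a$ be the centred part of $v$. All predictions lie in $[b-|a|,\,b+|a|]$. At initialisation $|a|\approx\sqrt k$, so this interval is far too large. We follow the energy $E=L+\frac\lambda2|a|^2$. An exact identity shows that (i) and (ii) hold once $E$ is close enough to its infimum.

The energy need not decrease along the flow, so we correct it using $\Delta=\theta(t)-e^{-\lambda t}\theta(0)$. There are three stages.

1. The network fits the data to within $g/4$ while the weights barely move. From then on, only inputs with extreme targets can approach the ends of the interval.
2. The readout shrinks from order $\sqrt k$ to $A_*$. The normalised features move substantially, so $f$ is not described by a fixed kernel. We replace the kernel description by a gradient inequality for $E$. Scale invariance controls $\Delta$ until $e^{-\lambda t}=m^{-13/25}$.
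3. After that time we have no lower bound on any Gram matrix, and the remnant $e^{-\lambda t}\theta(0)$ can still have a large Frobenius norm. Its operator norm, however, is small, and each layer's gradient has rank at most $n$. These two facts keep $E$ near its infimum forever.

The full proof is in Appendix C. ∎

Part (ii) shows that the network fits every target to within $O(\lambda)$, so the guarantee is not obtained by underfitting. It also shows that (i) is sharp. A training input with the largest target maximises $f_t$ over all of $\mathbb R^{n_0}$ to within $4\lambda^{3/2}$. An adversary who knows the weights therefore cannot find an input that scores appreciably higher.

Each condition in (2) points towards the setting of [21], where $k=m=\infty$ and $\lambda=\varepsilon=0$. The difference is that we keep these quantities fixed and let training continue indefinitely. The proof gives $\limsup_t|\theta(t)|\le1$, whereas $|\theta(0)|$ is of order at least $\sqrt m$. The theorem thus covers times at which the initial weights have been erased in every layer.

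### 3.3 Must the Layer Norm come last?

For near-minimisers it need not. Consider any model

$$
f(x)=v\cdot\chi_w\big(\mathrm{LN}_\varepsilon(W\psi_\vartheta(x))\big)+b, \tag{3}
$$

where the LN has width $k\ge2$ and $\chi_w(z)$ is jointly continuous in $(w,z)$. The map $\chi_w$ may contain a learned gain and shift, a nonlinearity and any number of further layers. All parameters except $b$ are decayed, so now $L_\lambda=L+\frac\lambda2(|v|^2+|w|^2+|W|^2+|\vartheta|^2)$.

**Assumption 2.** There are parameters $\vartheta$ of arbitrarily small norm for which $\psi_\vartheta(x_1),\dots,\psi_\vartheta(x_n)$ are linearly independent.

This holds for ReLU feature maps with at least one hidden layer, a first-layer bias and widths at least $n$. It also holds whenever $\psi_\vartheta$ is analytic in $\vartheta$ and the features are independent for one value of $\vartheta$ (Appendix D).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. For every $\lambda>0$ there are $\eta,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every network* (3) *with $L_\lambda\le\inf L_\lambda+\eta$ satisfies*

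$$
\min_i y_i<f(x)<\max_i y_i\qquad\text{for all }x .
$$

*Proof sketch.* The layers after the LN map a ball onto an interval $I$. As $\varepsilon\to0$, the earlier layers can place each training input anywhere in the ball at vanishing cost. Optimality in $b$ balances the targets above $I$ against those below it. If there were none on either side, shrinking $v$ would lower the objective. See Appendix D. ∎

The minimisers in [21, Section 3.3] obtain large outputs by using a tiny part of the range of the LN and magnifying it afterwards. Under Assumption 2, any positive weight decay rules this out once $\varepsilon$ is small.

## 4 Related Work

The closest work is [21], discussed in the introduction. Xu et al. [20] and Hein et al. [9] describe ReLU networks far from the data, and Kang et al. [12] observe that predictions on high-dimensional out-of-distribution inputs often approach a constant. Ball et al. [4] noted that an LN bounds the output by the norm of the readout, and used this to stabilise reinforcement learning. We start from the same inequality and prove that training makes it match the range of the targets. Without such an argument the readout can be large, as in the counting models of Shaffy et al. [17].

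Treating the last features as free variables comes from the neural collapse literature [16], which includes regression [2]. Súkeník et al. [18] justify this reduction at the global optima of very deep residual networks with LN. Theorem 3 uses the same idea, with scale invariance in place of large depth. These works describe the features of training inputs, whereas our conclusion concerns all inputs.

On the dynamical side, Jacot et al. [11] prove that gradient descent with weight decay reaches small error and balanced layers in certain wide networks. Lyu et al. [15] and Boursier et al. [5] describe a fitting phase followed by slow norm reduction towards KKT points. Theorem 2 has the same two time scales, and its proof locates the energy to within $o(\lambda^2)$ of its infimum. We borrow the exponential rescaling of homogeneous weights from [14, 15], the counting of ReLU sign changes from [1], and the use of low-rank gradients under weight decay from [8]. We know of no earlier proof that gradient training of a deep network with a linear output produces (MP).

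## 5 Conclusions

One LN and weight decay can give a trained network the range guarantee of an averaging method. For the architecture (1), the guarantee is easy to check after training, by comparing $b\pm|a|$ with the extreme targets. It also has a cost: the network cannot predict a value beyond those observed, even when that value is correct.

The polynomial requirements in (2) are far from practical sizes, and we report no experiments. Theorem 2 concerns gradient flow, scalar targets and a linear readout, with no hidden biases after the first layer. Whether gradient flow reaches the near-minimisers of Theorem 3 when nonlinear layers follow the LN remains open.

## Appendix A. Notation and Gradient Flow

Appendices A to C concern the network (1) under the conditions (2).

**Constants.** The letter $P$ denotes a power of $Q$ whose exponent depends only on $D$ and may change from line to line. Subscripted versions $P_1,P_2,\dots$ are fixed. Since $Q\ge2$, these powers absorb constants depending on $D$. The exponent $C$ in (2) is chosen last. Thus $k$ exceeds any $P$ that occurs, and $m$ exceeds any fixed power of $Pk/\lambda$ that occurs.

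**The readout.** Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the vectors of mean zero, which we call centred. Put

$$
h=\Pi z^{(D)},\qquad \rho=\sqrt{|h|^2+k\varepsilon},\qquad \hat h=h/\rho,\qquad a=\Pi v,\qquad A=|a| .
$$

Then $f(x)=a\cdot\hat h(x)+b$ with $|\hat h(x)|<1$, so

$$
b-A\le f(x)\le b+A\qquad\text{for every }x. \tag{4}
$$

A subscript $i$ denotes evaluation at $x_i$. Let $r_i=y_i-f_i$ and $c_i=a\cdot\hat h_i/A$, with $c_i=0$ if $a=0$. Thus $f_i=b+Ac_i$ and $|c_i|<1$. The negative gradient of $L$ with respect to $h_i$ is the centred vector

$$
G_i=\frac{r_i}{\rho_i}\big(a-(a\cdot\hat h_i)\hat h_i\big). \tag{5}
$$

Let $H$ and $G$ be the $k\times n$ matrices with columns $h_i$ and $G_i$. Define

$$
E=L+\frac\lambda2A^2,\qquad \Gamma^2=|\nabla_aE|^2+(\partial_bE)^2,\qquad N=\sum_i\rho_i|G_i|,\qquad S=\sum_iG_i\cdot h_i .
$$

**Jacobians.** An activation pattern assigns a gate in $\{0,1\}$ to each hidden neuron and training input. It is *compatible* with $\theta$ if the gate is $1$ at positive preactivations and $0$ at negative ones. Freezing a pattern makes $H$ a homogeneous polynomial of degree $D$ in $\theta$. An *admissible Jacobian* $J$ at $\theta$ is a convex combination of the Jacobians of these polynomials over compatible patterns. We use three properties.

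- Euler's identity $J\theta=DH(\theta)$ holds.
- For $s>0$ we have $H(s\theta)=s^DH(\theta)$, and the admissible Jacobians at $s\theta$ are the maps $s^{D-1}J$.
- The $W_\ell$-block of $J^\top G$ has rank at most $n$, since its rows lie in the span of the vectors $\xi_i^{(\ell-1)}$.

**Gradient flow.** A trajectory is a locally absolutely continuous curve whose velocity lies in $-\partial L_\lambda$ at almost every time, where $\partial$ is the Clarke subdifferential. The function $L$ is locally Lipschitz and semialgebraic, so it satisfies the following chain rule [7, Theorem 5.8]. Along any absolutely continuous curve, at almost every time, the derivative of $L$ is the inner product of the velocity with any element of $\partial L$. It follows that $L_\lambda$ decreases along a trajectory at a rate equal to the squared speed. Local solutions of the inclusion therefore extend to all $t\ge0$.

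Near any point, $L$ is a continuous selection of the smooth functions given by the patterns compatible with that point. Hence $\partial L$ lies in the convex hull of their gradients. At almost every time there is thus an admissible $J$ such that, with $F=J^\top G$,

$$
\dot\theta=F-\lambda\theta,\qquad \dot a=-\nabla_aE,\qquad\dot b=-\partial_bE .
$$

The chain rule and Euler's identity give

$$
\dot E=-\Gamma^2-|F|^2+\lambda F\cdot\theta,\qquad F\cdot\theta=DS. \tag{6}
$$

All differential relations below hold almost everywhere.

## Appendix B. Auxiliary Results

**Lemma 4.** *For any finite set of distinct inputs, the infinite-width Gram matrix $K$ of the vectors $\xi_i^{(D-1)}$ is positive definite.*

*Proof.* Let $\varrho_{ij}$ be the cosine of the angle between $\xi_i^{(0)}$ and $\xi_j^{(0)}$. By [6],

$$
K_{ij}=|\xi_i^{(0)}||\xi_j^{(0)}|\,\Upsilon^{\circ(D-1)}(\varrho_{ij}),\qquad\Upsilon(\varrho)=\frac{\sqrt{1-\varrho^2}+(\pi-\arccos\varrho)\varrho}{\pi}.
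$$

The Taylor coefficients of $\Upsilon$ are nonnegative, sum to $1$, and include infinitely many positive ones. The same is then true of its iterates. Every entrywise power of $(\varrho_{ij})$ is positive semidefinite. The vectors $\xi_i^{(0)}$ are distinct and have last coordinate $1$, so $|\varrho_{ij}|<1$ for $i\ne j$. High entrywise powers therefore approach the identity and are positive definite. ∎

The next lemma holds at every value of the parameters. Put

$$
E_*=\frac12\sum_i(y_i-y_i^\lambda)^2+\frac\lambda2A_*^2,\qquad\mathcal E=E-E_* .
$$

Under (2) we have $g/3\le A_*\le Q$, $\lambda A_*\le g$ and $12n\sqrt\lambda<g$. In particular, $y_i^\lambda=y_i$ unless $y_i=y_\pm$, and $E_*\le\lambda Q^2$.

**Lemma 5.**

(a) *We have $A\sum_i|r_i|(1-c_i^2)\le N$. For every $\sigma>0$,*
$$
|S|\le\sqrt n\,\big(\sigma|G|+A|r|\,k\varepsilon/\sigma^2\big).
$$

(b) *We have $\mathcal E\ge0$. If $\mathcal E\le\lambda^3$, the three quantities in Theorem 2(ii) are at most $2\sqrt{\mathcal E}$, and $y_-<f(x)<y_+$ for all $x$.*

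(c) *If $L\le g^2/32$, then*
$$
\frac\lambda2\,\mathcal E\le\Gamma^2+\frac{2\lambda A_*}{g}N .
$$

*Proof.* (a) We may assume $a\ne0$. By (5), $\rho_iG_i\cdot a/A=r_iA(1-c_i^2)$, which gives the first inequality. For the second, use $|G_i\cdot h_i|\le\sigma|G_i|$ when $\rho_i\le\sigma$. When $\rho_i>\sigma$, use

$$
G_i\cdot h_i=r_iAc_i(1-|\hat h_i|^2)=r_iAc_i\,k\varepsilon/\rho_i^2 .
$$

Summing over $i$ and applying Cauchy–Schwarz gives the claim.

(b) Write $y_i^\lambda=b_*+A_*c_i^*$, where $b_*$ is the midpoint of $[y_-^\lambda,y_+^\lambda]$ and $|c_i^*|\le1$. Put $r_i^*=y_i-y_i^\lambda$ and $d_i=f_i-y_i^\lambda$. If $y_i=y_\pm$, then $c_i^*=\pm1$ and $r_i^*=\pm\lambda A_*/(2n_\pm)$. Otherwise $r_i^*=0$. Hence $\sum_ir_i^*=0$ and $\sum_ir_i^*c_i^*=\lambda A_*$. Expanding the squares in $E$ around the starred values gives

$$
\mathcal E=\frac12|d|^2+\frac\lambda2(A-A_*)^2+A\sum_ir_i^*(c_i^*-c_i).
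$$

Every summand is nonnegative, so $\mathcal E\ge0$ and $|d|\le\sqrt{2\mathcal E}$. Suppose that $\mathcal E\le\lambda^3$, and take $i$ with $y_i=y_+$. Then

$$
A(1-c_i)\le\frac{\mathcal E}{r_i^*}\le\frac{6n\mathcal E}{\lambda g}\le\frac12\sqrt{\mathcal E}.
$$

By (4), $f_i\le\sup f\le b+A=f_i+A(1-c_i)$. Therefore $|\sup f-y_+^\lambda|\le2\sqrt{\mathcal E}$. Moreover,

$$
2\sqrt{\mathcal E}\le2\lambda^{3/2}<\frac{\lambda g}{6n}\le y_+-y_+^\lambda,
$$

so $\sup f<y_+$. The infimum is treated symmetrically.

(c) Now $|r_i|\le g/4$ for every $i$. The fitted values are therefore not all equal, and $a\ne0$. Put

$$
p=\frac aA\cdot\nabla_aE=\lambda A-\sum_ir_ic_i,\qquad q=\partial_bE=-\sum_ir_i,
$$

so that $p^2+q^2\le\Gamma^2$. We have $d_i=(b-b_*)+(A-A_*)c_i+A_*(c_i-c_i^*)$. Expanding $E_*$ around the current values gives

$$
\mathcal E=p(A-A_*)+q(b-b_*)-\frac12|d|^2-\frac\lambda2(A-A_*)^2+A_*\sum_ir_i(c_i^*-c_i). \tag{7}
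$$

Applying (4) at an input with target $y_+$ and at one with target $y_-$ gives $|b-b_*|\le|d|+|A-A_*|$. The first four terms of (7) therefore sum to at most

$$
\frac{(|p|+|q|)^2}{2\lambda}+\frac{q^2}2\le\frac{2\Gamma^2}{\lambda}.
$$

For the last term, note that $b+A\ge y_+-g/4$. If $y_i<y_+$, then $f_i\le y_+-3g/4$, so $A(1-c_i)\ge g/2$. Likewise, $A(1+c_i)\ge g/2$ if $y_i>y_-$. There are two cases.

- If $y_i=y_\pm$, then $|c_i^*-c_i|=1\mp c_i\le(2A/g)(1-c_i^2)$.
- Otherwise $1-c_i^2\ge1-|c_i|\ge g/(2A)$, so $|c_i^*-c_i|\le2\le(4A/g)(1-c_i^2)$.

By (a), the last term of (7) is at most $4A_*N/g$. ∎

The final lemma concerns the initialisation and the layers before the LN. Its proof follows the perturbation method of [1]. A subscript $0$ denotes the initial value.

**Lemma 6.** *With probability at least $1-\delta$, the following statements hold.*

(a) *At initialisation, $\|W_\ell\|\le3\sqrt m$ for all $\ell$, $\;\sqrt k/2\le A\le|v|\le2\sqrt k$, $\;|H_0|\le P\sqrt k$, and $L+b^2\le P$.*

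(b) *Let $\omega=m^{-1/40}$. Suppose that $R=|\theta-\theta_0|\le m^{2/5}$ and that $J$ is admissible at $\theta$. Then, for every $k\times n$ matrix $Z$ with centred columns,*

$$
|Z|\le P|J^\top Z|,\qquad|H(\theta)-H_0|\le PR,\qquad|H(\theta)-H_0-J(\theta-\theta_0)|\le2\omega R .
$$

*Proof.* We use standard Gaussian, Bernstein and Chernoff bounds [19]. By (2), all the union bounds below can be made to cost at most $\delta$ in total.

*Initial forward pass.* The bounds on $\|W_\ell\|$, $A$ and $|v|$ are the usual Gaussian norm estimates, since $m\ge\max(k,n_0+1)$.

Given the preceding layers, $\xi_i^{(\ell)}\cdot\xi_j^{(\ell)}$ is an average of $m$ independent subexponential variables. Its mean is a function of the preceding Gram matrix. Because $|\Upsilon'|\le1$, this function is $P$-Lipschitz while the feature norms lie in $[1/2,2Q]$. By Bernstein's inequality and induction on $\ell$, all Gram entries are within $Pm^{-1/4}$ of their limits. Consequently $1/2\le|\xi_i^{(\ell)}|\le2Q$, and the Gram matrix at layer $D-1$ has smallest eigenvalue at least $\kappa/2$.

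Given these features, $|H_0|^2$ has mean at most $Pk$. Given $\theta_0$, each $f_i$ is a centred Gaussian of variance at most $2$. Markov's inequality completes (a).

For a fixed input and hidden layer, the preactivations are conditionally independent Gaussians with variance in $[1/4,4Q^2]$. We may therefore also assume that all of them are at most $P\sqrt{\log m}$ in absolute value, and that at most $4m^{14/15}$ of them are at most $m^{-1/15}$ in absolute value.

*Initial backward pass.* Fix a training input and a coordinate vector $e\in\mathbb R^k$. Let $\Sigma^{(\ell)}$ be the diagonal matrix of gates, and define

$$
\beta^{(D)}=e,\qquad\gamma^{(\ell)}=W_{\ell+1}^\top\beta^{(\ell+1)},\qquad\beta^{(\ell)}=\sqrt{2/m}\;\Sigma^{(\ell)}\gamma^{(\ell)} .
$$

The gradient of $e\cdot z^{(D)}$ with respect to $W_\ell$ is $\beta^{(\ell)}\xi^{(\ell-1)\top}$. The operator norm bounds give $|\beta^{(\ell)}|\le P$.

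Let $\zeta=\xi^{(\ell)}/|\xi^{(\ell)}|$ and decompose

$$
\gamma^{(\ell)}=\zeta\,\big(W_{\ell+1}\zeta\cdot\beta^{(\ell+1)}\big)+(I-\zeta\zeta^\top)W_{\ell+1}^\top\beta^{(\ell+1)} .
$$

The coordinates of $\zeta$ are at most $P\sqrt{(\log m)/m}$ in absolute value, so those of the first term are at most $P\sqrt{\log m}$. The vector $\beta^{(\ell+1)}$ depends on $W_{\ell+1}$ only through $W_{\ell+1}\zeta$. Conditionally on $W_{\ell+1}\zeta$ and on the other layers, the second term is therefore a centred Gaussian with coordinate variances at most $|\beta^{(\ell+1)}|^2$. A union bound gives $|\gamma_0^{(\ell)}|_\infty\le P\sqrt{\log m}$ for all training inputs, layers and $e$.

*Perturbation.* The rest is deterministic. For $R\le m^{2/5}$ we have $\|W_\ell\|\le4\sqrt m$. Induction on $\ell$ gives

$$
|z^{(\ell)}-z_0^{(\ell)}|\le PR,\qquad|\xi^{(\ell)}-\xi_0^{(\ell)}|\le PR/\sqrt m\le Pm^{-1/10}.
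$$

This proves the second inequality in (b). It also keeps the smallest eigenvalue of the last Gram matrix above $\kappa/4$. The $W_D$-block of $J^\top Z$ is $\sum_iZ_i\xi_i^{(D-1)\top}$, whose squared norm is then at least $\kappa|Z|^2/4$. This proves the first inequality.

In a compatible pattern, a gate can differ from its initial value only if its preactivation has moved by at least its initial absolute value. For each input and layer, the number of changed gates is thus at most

$$
4m^{14/15}+PR^2m^{2/15}\le Pm^{14/15}.
$$

Writing $\Sigma\gamma-\Sigma_0\gamma_0=\Sigma(\gamma-\gamma_0)+(\Sigma-\Sigma_0)\gamma_0$, we obtain

$$
|\beta^{(\ell)}-\beta_0^{(\ell)}|\le6\,|\beta^{(\ell+1)}-\beta_0^{(\ell+1)}|+Pm^{-1/10}+Pm^{-1/30}\sqrt{\log m}.
$$

Hence the gradient of each of the $nk$ coordinates of the vectors $z_i^{(D)}$ changes by at most $Pm^{-1/30}\sqrt{\log m}$. Centring and taking convex combinations give

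$$
\|J-J_0\|\le P\sqrt{k\log m}\;m^{-1/30}\le\omega .
$$

Along the segment from $\theta_0$ to $\theta$, the map $H$ is piecewise polynomial, with derivative given by admissible Jacobians. Each of these is within $2\omega$ of $J$. Integrating proves the third inequality. ∎

## Appendix C. Proof of Theorem 2

We work on the event of Lemma 6. We shall prove that

$$
\mathcal E(t)\le Pe^{-\lambda t/2}+m^{-1/50}\qquad\text{for all }t\ge0. \tag{8}
$$

This suffices. Take $C\ge200$ large enough that $P\le Q^C$. For $t\ge8\lambda^{-1}\log(1/\lambda)$, the conditions (2) give

$$
Q^Ce^{-\lambda t/2}+m^{-1/50}\le\lambda^{7/2}+\lambda^4\le\lambda^3,
$$

and Lemma 5(b) yields both parts of the theorem.

Put $s=e^{-\lambda t}$ and $\Delta=\theta-s\theta_0$, so that

$$
\dot\Delta=F-\lambda\Delta,\qquad\Delta(0)=0. \tag{9}
$$

Define $t_2$ by $s(t_2)=m^{-13/25}$. Let $\bar t$ be the largest time in $[0,t_2]$ such that $|\Delta|\le s\,m^{2/5}$ throughout $[0,\bar t]$.

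### Step 1. A Lyapunov function on $[0,\bar t]$

Lemma 6(b) applies at $\theta/s=\theta_0+\Delta/s$. By homogeneity, and since $\varepsilon\le s^{2D}$,

$$
|G|\le Ps^{1-D}|F|,\qquad\Big(\sum_i\rho_i^2\Big)^{1/2}\le|H|+\sqrt{nk\varepsilon}\le Ps^{D-1}\big(s\sqrt k+|\Delta|\big).
$$

Cauchy–Schwarz gives $N\le P(s\sqrt k+|\Delta|)|F|$.

Next, $E\le L_\lambda\le L_\lambda(0)\le m^2$, so $A|r|\le E/\sqrt\lambda\le m^3$. We also have $\varepsilon s^{-2D}\le m^{-5.9}$. Lemma 5(a) with $\sigma=s^D$ therefore gives

$$
D|S|\le Ps|F|+1/m .
$$

This is the form in which we use the approximate scale invariance of the LN.

Finally, the third inequality of Lemma 6(b) gives $|J\Delta-H+s^DH_0|\le2\omega s^{D-1}|\Delta|$. Taking the inner product with $G$, we find

$$
|F\cdot\Delta-S|\le P\big(s\sqrt k+\omega|\Delta|\big)|F| .
$$

We can therefore fix $P_1\ge1$ such that

$$
\begin{aligned}
\max(1,\,2A_*/g)\,N&\le P_1\big(s\sqrt k+|\Delta|\big)|F|,\\
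D|S|&\le P_1s\sqrt k\,|F|+1/m,\\
|F\cdot\Delta|&\le P_1\big(s\sqrt k+\omega|\Delta|\big)|F|+1/m .
\end{aligned} \tag{10}
$$

Set $\Lambda=8P_1^2$, which satisfies $\Lambda\omega\le1$ by (2), and define

$$
V=\mathcal E+\frac{\Lambda\lambda}2|\Delta|^2\ \ge 0.
$$

By (6) and (9),

$$
\dot V=-\Gamma^2-|F|^2-\Lambda\lambda^2|\Delta|^2+\lambda DS+\Lambda\lambda\,F\cdot\Delta .
$$

By (10),

$$
\frac{2\lambda A_*}gN+\lambda DS+\Lambda\lambda\,F\cdot\Delta\le\lambda P_1(2+\Lambda)s\sqrt k\,|F|+2\lambda P_1|\Delta||F|+\frac{\lambda(1+\Lambda)}m .
$$

Apply $X|F|\le X^2+|F|^2/4$ to each of the first two terms on the right. Since $4P_1^2=\Lambda/2$, we obtain

$$
\dot V\le-\Gamma^2-\frac{2\lambda A_*}gN-\frac12|F|^2-\frac{\Lambda\lambda^2}2|\Delta|^2+P_2\lambda\Big(\lambda ks^2+\frac1m\Big). \tag{11}
$$

The integral of the last term over $[0,t_2]$ is at most

$$
P_2\Big(\frac{\lambda k}2+\frac{\log m}m\Big)\le\frac{P_2}k . \tag{12}
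$$

### Step 2. The residuals become small and remain small

Lemma 6(a) gives $V(0)\le P$. By (11) and (12), there is a power $B$ of $Q$, with exponent depending only on $D$, such that on $[0,\bar t]$

$$
V(t)+\int_0^t\Big(\Gamma^2+\frac12|F|^2\Big)\le B,\qquad L(t)\le B,\qquad b_0^2\le B .
$$

Put $\tau=2^{14}P_1^2B/g^2$, and note that $\tau\le P$. For $t\le\min(\tau,\bar t)$, Cauchy–Schwarz in time gives

$$
|a-a_0|\le\sqrt{B\tau},\qquad|b-b_0|\le\sqrt{B\tau},\qquad|\Delta|\le\int_0^t|F|\le\sqrt{2B\tau}.
$$

These bounds do not depend on $k$. By (2), on this time interval we have $s\ge1/2$, $|\Delta|\le\sqrt k$ and $\sqrt k/4\le A\le3\sqrt k$. Since $\sqrt k<m^{2/5}/2$ and $\tau<t_2$, it follows that $\bar t>\tau$.

On $[0,\tau]$ we also have

$$
A|c_i|=|f_i-b|\le|y_i|+|r_i|+|b|\le P\le A/2 .
$$

Lemma 5(a) and (10) now give

$$
\frac3{16}\sqrt k\,|r|\le N\le2P_1\sqrt k\,|F| .
$$

Hence $|r|\le11P_1|F|$ and $\int_0^\tau L\le121P_1^2B$. By the choice of $\tau$, some $t_1\le\tau$ satisfies $L(t_1)\le g^2/128$.

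For $t\in[t_1,\bar t]$, (11) and (12) imply

$$
L(t)\le V(t)+E_*\le V(t_1)+E_*+\frac{P_2}k\le\frac{g^2}{128}+\frac{(9+\Lambda)\lambda k}2+\frac{P_2}k\le\frac{g^2}{32}.
$$

The last step uses $\lambda k\le1/k$ and $k\ge Q^C$.

### Step 3. The energy approaches its infimum

By Step 2, Lemma 5(c) applies throughout $[t_1,\bar t]$. Substituting it into (11) gives

$$
\dot V\le-\frac\lambda2V+P_2\lambda\Big(\lambda ks^2+\frac1m\Big).
$$

We have $V(t_1)\le B$, $s(t_1)\ge1/2$ and $1/m\le\sqrt s$. Grönwall's inequality therefore yields

$$
V(t)\le2B\sqrt s+P_2\lambda k\sqrt s+\frac{2P_2}m\le P_3\sqrt s . \tag{13}
$$

The same bound holds on $[0,t_1]$, where $V\le B$ and $s\ge1/2$. Consequently, on $[0,\bar t]$,

$$
\frac{|\Delta|}s\le\sqrt{\frac{P_3}\lambda}\;s^{-3/4}\le\sqrt{\frac{P_3}\lambda}\;m^{39/100}<m^{2/5}.
$$

The last inequality is strict, so continuity forces $\bar t=t_2$. Thus (13) proves (8) on $[0,t_2]$, and $V(t_2)\le P_3m^{-13/50}$.

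### Step 4. The energy stays there for all later times

For $t\ge t_2$ we no longer use Lemma 6(b). Define

$$
U=\mathcal E+\frac\lambda2|\Delta|^2,
$$

so that $U\ge0$ and $U(t_2)\le V(t_2)$. Using (6), (9) and $\theta=s\theta_0+\Delta$, we obtain the exact identity

$$
\dot U=-\Gamma^2-|F-\lambda\Delta|^2+\lambda s\,F\cdot\theta_0 .
$$

Each block $F_\ell$ of $F$ has rank at most $n$, so its nuclear norm is at most $\sqrt n\,|F_\ell|$. Hence

$$
|F\cdot\theta_0|\le\sum_{\ell=1}^D3\sqrt m\,\sqrt n\,|F_\ell|\le3\sqrt{Dnm}\;|F| .
$$

Put $\mu(t)=3\sqrt{Dnm}\;s(t)$. For $t\ge t_2$ we have $\mu(t)\le\mu(t_2)=3\sqrt{Dn}\;m^{-1/50}\le1$. Since $|F|\le|F-\lambda\Delta|+\lambda|\Delta|$,

$$
\dot U\le\frac{\lambda^2\mu^2}4+\lambda^2\mu|\Delta|\le\frac{\lambda^2\mu^2}4+\frac{\lambda^2\mu}2\big(1+|\Delta|^2\big)\le\lambda\mu\,(U+\lambda).
$$

Now $\int_{t_2}^\infty\lambda\mu\,dt=\mu(t_2)$. For all $t\ge t_2$ it follows that

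$$
U(t)\le\big(U(t_2)+\lambda\big)e^{\mu(t_2)}-\lambda\le3P_3m^{-13/50}+6\lambda\sqrt{Dn}\;m^{-1/50}\le m^{-1/50}.
$$

Since $\mathcal E\le U$, this completes the proof of (8) and of the theorem. It also gives $|\Delta|^2\le2m^{-1/50}/\lambda\le1$ for $t\ge t_2$, so $\limsup_t|\theta(t)|\le1$, as stated in Section 3.2. ∎

## Appendix D. Proof of Theorem 3

Let $\mathbb B$ be the ball of centred vectors in $\mathbb R^k$ with norm at most $\sqrt k$. For every $\varepsilon>0$, the image of $\mathrm{LN}_\varepsilon$ is the relative interior of $\mathbb B$, and $\mathrm{LN}_\varepsilon(\sqrt\varepsilon\,z)=\mathrm{LN}_1(z)$. The set

$$
I(v,w,b)=\{v\cdot\chi_w(z)+b:\ z\in\mathbb B\}
$$

is a compact interval $[l,u]$ that contains every prediction. Its endpoints are continuous in $(v,w,b)$. Define

$$
\Phi(v,w,b)=\frac12\sum_i\operatorname{dist}(y_i,I)^2+\frac\lambda2\big(|v|^2+|w|^2\big).
$$

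Then $L_\lambda\ge\Phi$, and $\Phi$ is continuous and independent of $\varepsilon$. Its sublevel sets are compact, because the penalty bounds $(v,w)$ and the first term then bounds $b$.

**The infimum of $L_\lambda$ tends to $\min\Phi$ as $\varepsilon\to0$.** Fix a minimiser $(v,w,b)$ of $\Phi$ and a number $\eta'>0$. By continuity, we can choose $z_1,\dots,z_n\in\mathbb R^k$ so that the predictions $v\cdot\chi_w(\mathrm{LN}_1(z_i))+b$ have loss at most $\frac12\sum_i\operatorname{dist}(y_i,I)^2+\eta'$. By Assumption 2, there are $\vartheta$ and $W'$ with $\lambda|\vartheta|^2/2\le\eta'$ and $W'\psi_\vartheta(x_i)=z_i$ for all $i$. Taking $W=\sqrt\varepsilon\,W'$ gives

$$
\inf L_\lambda\le\min\Phi+2\eta'+\frac{\lambda\varepsilon}2|W'|^2 .
$$

Let $\varepsilon\to0$ and then $\eta'\to0$.

**Every minimiser of $\Phi$ has $y_-<l\le u<y_+$.** Changing $b$ translates $I$. Stationarity in $b$ therefore gives

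$$
\sum_i\phi(y_i-u)=\sum_i\phi(l-y_i).
$$

Suppose that both sides vanish. Then $I\supseteq[y_-,y_+]$, so $v\ne0$. Replace $v$ by $(1-\alpha)v$ for small $\alpha>0$. The endpoints of $I$ move by $O(\alpha)$, so the first term of $\Phi$ becomes $O(\alpha^2)$. The second term falls by $\lambda|v|^2(\alpha-\alpha^2/2)$. This contradicts minimality. Both sides are therefore positive, which is the claim.

**Conclusion.** The set $\{(v,w,b):y_-<l,\ u<y_+\}$ is open and contains all minimisers of $\Phi$. By compactness of the sublevel sets, it contains $\{\Phi\le\min\Phi+2\eta\}$ for some $\eta>0$. Choose $\varepsilon_0$ so that $\inf L_\lambda\le\min\Phi+\eta$ for $\varepsilon\le\varepsilon_0$. Any network with $L_\lambda\le\inf L_\lambda+\eta$ then has $\Phi\le\min\Phi+2\eta$, and the theorem follows. ∎

**The examples of Assumption 2.** For a ReLU network, project the inputs onto a direction in which they are distinct. Place one threshold just below each projected input. The resulting $n$ neurons have a triangular activation matrix with nonzero diagonal, and later layers can copy them. Multiplying the weights and the first-layer bias by a small positive number preserves independence. For an analytic $\psi_\vartheta$, the Gram determinant is analytic in $\vartheta$. If it is not identically zero, it is nonzero on a dense set.

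## Appendix E. Proof of Proposition 1

(a) Take a minimiser, and write $M=f-b$ and $d=M(1)-M(-1)$. Optimality of $b$ gives $L=(2-d)^2/4$. The zero network has objective $1$. If $d\le0$, all weights must therefore vanish, and $f$ is constant. This cannot happen for small $\lambda$, because $d=2$ is attainable.

Suppose that $d>0$. Put $p=W_1(1,1)^\top$ and $q=W_1(-1,1)^\top$, so that $|p|^2+|q|^2=2|W_1|^2$. Since $\phi$ is $1$-Lipschitz,

$$
d\le X\,|\phi(p)-\phi(q)|,\qquad X=k^{-1/2}(2/m)^{(D-1)/2}\,|v|\prod_{\ell\ge2}|W_\ell| .
$$

Compare this with a network that uses one neuron per layer, has positive weights, and has the same norms $|v|$ and $|W_\ell|$ for $\ell\ge2$. Give it the first-layer row $\alpha(1,1)/\sqrt2$. It attains the difference $\sqrt2\,\alpha X$, and so matches $d$ for some $\alpha\le|\phi(p)-\phi(q)|/\sqrt2$. Minimality forces $|W_1|\le\alpha$. Thus

$$
|p|^2+|q|^2\le|\phi(p)-\phi(q)|^2=|\phi(p)|^2+|\phi(q)|^2-2\,\phi(p)\cdot\phi(q).
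$$

It follows that $p$ and $q$ are nonnegative and have disjoint supports. Since $z^{(1)}(x)=\frac{1+x}2\,p+\frac{1-x}2\,q$, positive homogeneity of the later layers gives

$$
M(x)=\frac{1+x}2\,M(1)\quad(x\ge1),\qquad M(x)=\frac{1-x}2\,M(-1)\quad(x\le-1).
$$

At least one of $M(1)$ and $M(-1)$ is nonzero, so $f$ is unbounded.

(b) The NTK predictor [13] is

$$
f_\infty(x)=f_0(x)+\sum_i\alpha_i(x)\big(y_i-f_0(x_i)\big),
$$

where the coefficients $\alpha_i(x)$ are deterministic and $f_0$ is the Gaussian process obtained at initialisation. For (1) with $\varepsilon=0$, the covariance of $f_0$ is

$$
1+\frac{K(x,x')}{\sqrt{K(x,x)K(x',x')}},
$$

with $K$ the kernel of Lemma 4. By that lemma, applied to $x,x_1,\dots,x_n$, this covariance is positive definite. The Gaussian variable $f_0(x)-\sum_i\alpha_i(x)f_0(x_i)$ therefore has positive variance. ∎
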